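\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\av}{\overline{\phi}}

\title{A Short Proof of the Axiomatization of the Synergy Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team may do better or worse than the record of its members suggests. Rahwan, Michalak and Wooldridge measure this difference by the \emph{synergy value}, and prove that five axioms characterize it on the class of all finite characteristic-function games. We give a short, self-contained proof of their theorem. Uniqueness comes from exchanging two indices in one sum, which has one term per player and is built from the potential of Hart and Mas-Colell. No basis of games is needed, and no induction over games. We also show that their alternative axiomatization, which has no symmetry axiom, fails for two players, and that it holds when the null-player axiom is replaced by symmetry.
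\end{abstract}

\section{Introduction}

In everyday language, a group has synergy when it achieves something that its members' separate abilities do not explain. Suppose a coach has scored every crew that can be formed from a squad of rowers. She can give each rower a rating, and call the synergy of a crew its score minus the ratings of its members. Rahwan, Michalak and Wooldridge \cite[Theorem~3.2]{RMW} showed that five natural requirements leave her no choice: the rating must be the rower's Shapley value, averaged over all crews that include the rower.

Their proof follows that of Shapley \cite{Shapley}. It expands a game with $n$ players into $2^n-1$ carrier games, solves the axioms on each of these, and adds up the answers. Other proofs of uniqueness for the Shapley value could be adapted instead. Dubey \cite{Dubey} uses a different basis, Young \cite{Young} and Neyman \cite{Neyman} argue by induction over games, and Pint\'er \cite{Pinter} builds chains of games with more and more symmetric players. Each of these arguments reaches the given game by first settling a large family of other games. This suggests a question:

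\begin{quote}
\emph{Can a player's rating be read off from the axioms by one direct calculation?}
\end{quote}

We show that it can. Let $\theta_i(v)$ be the rating of player $i$ in the game $v$, and let $D_jv$ record what each coalition loses when $j$ leaves. Every game can be written as $v=\sum_j D_jp$, and the axioms give
\[
\theta_i(v)=\sum_j\theta_i(D_jp)=\sum_j\theta_j(D_ip).
\]
Thus the rating of \emph{one} player in $v$ is the total rating of \emph{all} players in $D_ip$, and that total is prescribed by an axiom. The calculation uses the axioms a number of times that is linear in $n$, where the carrier-game proof uses them exponentially often. Its result is, term by term, the average that defines the synergy value.

The ingredients are known. The game $p$ is the potential of Hart and Mas-Colell \cite{HM}. The identity $\theta_i(D_jp)=\theta_j(D_ip)$ is Myerson's balanced contributions property \cite{Myerson}, with a departing player made null, as in B\'eal et al.\ \cite{Beal}. Abe and Nakada \cite{AN} relate potentials on a fixed player set to the axioms of the Shapley value, and Casajus and Huettner \cite{CH} split a player's payoff into a direct part and effects on the other players. The usual route from balanced contributions to uniqueness is an induction over sub-games. What is new here, to our knowledge, is the replacement of that induction by the sum above. No result from these papers is assumed.

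\section{Preliminaries}

A \emph{game} $(N,v)$ consists of a set $N$ of $n\geq1$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Games on $N$ are added and subtracted coalition by coalition. Restricting $v$ to the subsets of $C\subseteq N$ gives the \emph{sub-game} $(C,v)$.

\begin{definition}[\textbf{Symmetric, Null and Dummy Players}]
In $(N,v)$, we call $i$ and $j$ \emph{symmetric} if $v(C\cup\{i\})=v(C\cup\{j\})$ whenever $i,j\notin C$. We call $i$ \emph{null} if $v(C\cup\{i\})=v(C)$ for every $C$, and a \emph{dummy} if $v(C\cup\{i\})=v(C)+v(\{i\})$ whenever $i\notin C$.
\end{definition}

\begin{definition}[\textbf{Shapley Value}]
The \emph{Shapley value} \cite{Shapley} of player $i$ is
\begin{equation}\label{eq:shapley}
\phi_i(N,v)=\sum_{C\subseteq N\setminus\{i\}}\frac{|C|!\,(n-|C|-1)!}{n!}\bigl(v(C\cup\{i\})-v(C)\bigr).
\end{equation}
The differences in this sum are the \emph{marginal contributions} of $i$.
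\end{definition}

A \emph{rule} on $N$ assigns a vector $\theta(v)\in\mathbb{R}^N$ to every game on $N$. Shapley's axioms for a rule, numbered as in \cite{RMW}, ask the following of all games $v,w$:
\begin{itemize}
\item[] $P_1$. (\textbf{Symmetry}): $\theta_i(v)=\theta_j(v)$ if $i$ and $j$ are symmetric in $v$;
\item[] $P_2$. (\textbf{Null Player}): $\theta_i(v)=0$ if $i$ is null in $v$;
\item[] $P_3$. (\textbf{Efficiency}): $\sum_{i\in N}\theta_i(v)=v(N)$;
\item[] $P_4$. (\textbf{Additivity}): $\theta(v+w)=\theta(v)+\theta(w)$.
\end{itemize}
We will use the fact that $\phi$ satisfies $P_3$. To see it, note that the weight in \eqref{eq:shapley} is the fraction of orderings of $N$ in which $C$ is the set of predecessors of $i$. Along any ordering, the marginal contributions telescope to $v(N)$.

\section{A New Proof of the Axiomatization}\label{sec:main}

We first recall the definitions and axioms of \cite{RMW}.

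\begin{definition}[\textbf{Measure of Synergy}]
A \emph{measure of synergy} $\psi$ gives a real number $\psi^N_v(C)$ for each game $(N,v)$ and each $C\subseteq N$, with $\psi^N_v(\emptyset)=0$.
\end{definition}

Each of the following is required for all games $(N,v)$ and $(N,w)$:
\begin{itemize}
\item[] $P_5$. (\textbf{Symmetric-Synergy}): $\psi^N_v(C\cup\{i\})=\psi^N_v(C\cup\{j\})$ if $i$ and $j$ are symmetric in $v$ and $C\subseteq N\setminus\{i,j\}$;
\item[] $P_6$. (\textbf{Null-Synergy}): $\psi^N_v(C\cup\{i\})=\psi^N_v(C)$ if $i$ is null in $v$ and $C\subseteq N$;
\item[] $P_7$. (\textbf{Dummy-Synergy}): all players are dummies in $v-\psi^N_v$;
\item[] $P_8$. (\textbf{Normalized-Synergy}): $\sum_{C\subseteq N}\psi^N_v(C)=0$;
\item[] $P_9$. (\textbf{Additive-Synergy}): $\psi^N_{v+w}=\psi^N_v+\psi^N_w$.
\end{itemize}

\begin{definition}[\textbf{Synergy Value}]
The \emph{synergy value} is the measure $\chi^N_v(C)=v(C)-\sum_{i\in C}\av_i(v)$, where
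\begin{equation}\label{eq:average}
\av_i(v)=2^{1-n}\sum_{C\subseteq N:\,i\in C}\phi_i(C,v).
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem~3.2]{RMW}}]\label{thm:main}
A measure of synergy satisfies $P_5$ to $P_9$ if and only if it equals $\chi$.
\end{theorem}

\begin{proof}
Fix $N$. Property $P_7$ says exactly that there is a rule $\theta$ with
\begin{equation}\label{eq:form}
\psi^N_v(C)=v(C)-\sum_{i\in C}\theta_i(v)\qquad\text{for all $v$ and $C$.}
\end{equation}
Substituting \eqref{eq:form} into $P_5$, $P_6$ and $P_9$ and cancelling equal terms turns them into $P_1$, $P_2$ and $P_4$, respectively. Each player lies in $2^{n-1}$ coalitions, so $P_8$ turns into
\begin{equation}\label{eq:total}
\sum_{i\in N}\theta_i(v)=2^{1-n}\sum_{C\subseteq N}v(C)\qquad\text{for all $v$.}
\end{equation}
We must therefore show that $\av$ meets these four conditions and that no other rule does.

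\begin{claim}\label{clm:exist}
The rule $\av$ satisfies $P_1$, $P_2$, $P_4$ and \eqref{eq:total}.
\end{claim}

\begin{proof}
By \eqref{eq:shapley} and \eqref{eq:average}, $\av_i(v)$ is a fixed linear combination of the marginal contributions of $i$. This gives $P_2$ and $P_4$. Swapping the names of two symmetric players $i,j$ leaves $v$ unchanged and turns the formula for $\av_i(v)$ into that for $\av_j(v)$. This gives $P_1$. Summing \eqref{eq:average} over $i$ and using $\sum_{i\in C}\phi_i(C,v)=v(C)$ gives \eqref{eq:total}.
\end{proof}

\begin{lemma}\label{lem:unique}
At most one rule satisfies $P_1$, $P_2$, $P_4$ and \eqref{eq:total}.
\end{lemma}

\begin{proof}
Let $\theta$ be such a rule. For any game $u$, define the game $D_iu$ by
\[
D_iu(C)=u(C)-u(C\setminus\{i\}).
\]
Player $i$ is null in $u-D_iu$, so $P_2$ and $P_4$ give
\begin{equation}\label{eq:own}
\theta_i(u)=\theta_i(D_iu).
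\end{equation}
The game $D_iD_ju=D_jD_iu$ vanishes on every coalition that lacks $i$ or $j$, so $i$ and $j$ are symmetric in it. By \eqref{eq:own} and $P_1$,
\begin{equation}\label{eq:swap}
\theta_i(D_ju)=\theta_i(D_iD_ju)=\theta_j(D_jD_iu)=\theta_j(D_iu).
\end{equation}
Given $v$, define a game $p$ by $p(\emptyset)=0$ and, in order of increasing $|C|$,
\[
p(C)=\frac1{|C|}\Bigl(v(C)+\sum_{j\in C}p(C\setminus\{j\})\Bigr).
\]
Rearranged, this says that $v=\sum_{j\in N}D_jp$. Now $P_4$, \eqref{eq:swap} and \eqref{eq:total} give, in turn,
\begin{equation}\label{eq:key}
\theta_i(v)=\sum_{j\in N}\theta_i(D_jp)=\sum_{j\in N}\theta_j(D_ip)=2^{1-n}\sum_{C\subseteq N}D_ip(C).
\end{equation}
The last expression does not depend on $\theta$.
\end{proof}

Claim~\ref{clm:exist} and Lemma~\ref{lem:unique} together prove Theorem~\ref{thm:main}.
\end{proof}

\section{The Alternative Axiomatization}

The games $D_iv$ also give a short treatment of the characterizations in \cite{RMW} that avoid additivity. One of them uses the following property:
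\begin{itemize}
\item[] $P_{10}$. (\textbf{Marginal-Synergy}): $\psi^N_v(C)=\psi^N_w(C)$ if each $i\in C$ has the same marginal contribution in $v$ as in $w$ to every $S\subseteq N\setminus\{i\}$.
\end{itemize}
The hypothesis of $P_{10}$ forces $v(C)=w(C)$, as one sees by adding the members of $C$ one at a time. Hence a measure of the form \eqref{eq:form} satisfies $P_{10}$ exactly when each $\theta_i$ depends only on the marginal contributions of $i$ (for necessity, take $C=\{i\}$). In particular, $\chi$ satisfies $P_{10}$.

Theorem~4.1 of \cite{RMW} states that $P_6$, $P_7$, $P_8$ and $P_{10}$ characterize $\chi$. This statement needs a correction.

\begin{example}
For $N=\{1,2\}$, define $\psi$ by \eqref{eq:form} with
\[
\theta_1(v)=v(\{1\}),\qquad \theta_2(v)=\tfrac12v(\{2\})+\tfrac12\bigl(v(\{1,2\})-v(\{1\})\bigr),
\]
and let $\psi=\chi$ on all other player sets. Each $\theta_i$ is a linear combination of the marginal contributions of $i$, and \eqref{eq:total} holds. So $\psi$ satisfies $P_6$, $P_7$, $P_8$ and $P_{10}$. But if $v(\{1\})=v(\{2\})=0$ and $v(\{1,2\})=1$, then $\psi^N_v(\{1\})=0$, whereas $\chi^N_v(\{1\})=-1/4$.
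\end{example}

The gap is in equations (31) and (32) of \cite{RMW}. There $P_{10}$ is applied to two games whose marginal contributions are known to agree only on the coalitions that omit a certain player. Putting $P_5$ in place of $P_6$ repairs the statement. The proof is a variant of the inductions of Young \cite{Young} and Pint\'er \cite{Pinter}.

\begin{theorem}
A measure of synergy satisfies $P_5$, $P_7$, $P_8$ and $P_{10}$ if and only if it equals $\chi$.
\end{theorem}

\begin{proof}
We have seen that $\chi$ has these properties. If $\psi$ has them, then its rule $\theta$ satisfies $P_1$ and \eqref{eq:total}. It also satisfies \eqref{eq:own}, because $i$ has the same marginal contributions in $u$ and $D_iu$. Put $d=\theta-\av$, and call a player \emph{necessary} in $v$ if $v$ vanishes on all coalitions without that player.

Suppose that $d(v)\neq0$, and choose such a $v$ on $N$ with as many necessary players as possible. They all remain necessary in $D_iv$, where $i$ is necessary as well. So if $i$ is not necessary in $v$, then $d_i(v)=d_i(D_iv)=0$. The necessary players are pairwise symmetric, so their coordinates in $d(v)$ are equal. Since $\sum_id_i(v)=0$, these coordinates vanish too, a contradiction.
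\end{proof}

The same argument shows that $\av$ is the only rule that satisfies $P_1$ and \eqref{eq:total} and rates each player by that player's marginal contributions alone. This is Theorem~5.1 of \cite{RMW}.

\section{An Interpretation of the Proof}

Equation \eqref{eq:key} explains why an average over sub-games appears. Its first two equalities use only $P_1$, $P_2$ and $P_4$, which $\phi$ satisfies for the reasons given in Claim~\ref{clm:exist}. Apply them to $\phi$ on a player set $C\ni i$, where the recursion produces the restriction of $p$. By $P_3$,
\[
\phi_i(C,v)=\sum_{j\in C}\phi_j(C,D_ip)=D_ip(C),
\]
which is the formula of Hart and Mas-Colell \cite{HM}. As $D_ip(C)=0$ for $i\notin C$, the last sum in \eqref{eq:key} is exactly the sum in \eqref{eq:average}. For the coach, $D_ip$ lists the share of rower $i$ in every crew. Normalization averages over all crews, so the rating is the average of these shares.

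We can also count the work. To determine $\theta_i(v)$, Lemma~\ref{lem:unique} uses the normalization \eqref{eq:total} once, $P_1$ on $n-1$ games, $P_2$ on $2(n-1)$ games, and $P_4$ on $3(n-1)$ sums of two games. For a generic $v$, the carrier-game proof uses normalization on each of the $2^{n-1}$ carrier games whose carrier contains $i$, and symmetry on all but one of them.

The $n-1$ uses of symmetry cannot be reduced in general.

\begin{claim}
Let $i\in N$, let $v(N)=1$, and let $v(C)=0$ for $C\neq N$. If $P_1$ is imposed on fewer than $n-1$ pairs of players, then together with $P_2$, $P_4$ and \eqref{eq:total} it does not determine $\theta_i(v)$.
\end{claim}

\begin{proof}
The pairs form a disconnected graph on $N$. Let $K$ be the component of $i$. In \eqref{eq:average}, replace each player's Shapley value in the sub-game on $C$ by that player's average marginal contribution over the orderings of $C$ that put $C\cap K$ first. As in Claim~\ref{clm:exist}, the resulting rule satisfies $P_2$, $P_4$ and \eqref{eq:total}, and it satisfies $P_1$ for pairs inside $K$ and for pairs outside $K$. In $v$ it gives $i$ zero, since $i$ is never last in such an ordering of $N$. On the other hand, $\av_i(v)=2^{1-n}/n$.
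\end{proof}

\section{Conclusions}

The five axioms determine the synergy value through the single identity \eqref{eq:key}, which turns one player's rating into a total fixed by normalization. The alternative characterization by marginal contributions holds once symmetry is included among its axioms.

\end{document}
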